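# Short proofs of the risk bound and the oracle inequality for a continuously observed renewal process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Duval (2018) estimated the interarrival density of a continuously observed renewal process by projection on the Laguerre basis. They proved a risk bound and an oracle inequality by means of Talagrand's inequality and the Askey–Wainger estimates. We prove both theorems without these tools. The risk bound follows from exchangeability and a monotonicity property of the basis, and the oracle inequality from Bernstein's inequality for real variables. We assume that the density is square integrable and has a finite moment of order −1/2, as every bounded density does. As in the original proof, the penalty constant must exceed a threshold depending on this moment. Discrete time observation is not considered.

**Keywords.** Exchangeability. Laguerre basis. Model selection. Renewal processes.

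## 1. Introduction

### 1.1. Model and observations

Let $D_1,D_2,\dots$ be independent durations with common density $\tau$ on $(0,\infty)$, and put $T_0=0$, $T_n=D_1+\dots+D_n$. Watching the renewal process up to time $T$ reveals
$$N=R_T=\max\{n\ge0:\ T_n\le T\}$$
complete durations, from which $\tau$ is to be estimated. Our standing assumption is
$$\tau\in L^2(\mathbb R_+),\qquad \mathbb E[D_1^{-1/2}]<\infty. \tag{H}$$
A bounded density satisfies (H), since $\|\tau\|^2\le\|\tau\|_\infty$ and $\mathbb E[D_1^{-1/2}]\le 2\|\tau\|_\infty+1$. When the mean $\mu=\mathbb E[D_1]$ is finite, Markov's inequality gives
$$\mathbb P(N=0)=\mathbb P(D_1>T)\le\mu/T. \tag{1}$$

Likelihood methods for the interarrival law were developed by Vardi (1982), and product-limit estimators are discussed by Gill & Keiding (2010). Nonasymptotic bounds on the mean integrated squared error are due to Comte & Duval (2018), abbreviated [CD] below.

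### 1.2. The continuous observation scheme

The obstacle is that $N$ depends on the durations being averaged. The solution in [CD] is to derive from Talagrand's inequality a second moment bound for the supremum of an empirical process, apply it at each possible value of $N$, and sum. The order $\sqrt m$ of the variance in dimension $m$ comes from a lemma of Comte & Genon-Catalot (2018). That lemma rests on the estimates of Askey & Wainger (1965) for Laguerre functions in six regions.

For the risk bound we use instead that $D_1,\dots,D_n$ are exchangeable given $N=n$. This fact is classical. It underlies unbiased estimation in fixed-cost sampling (Pathak, 1976) and the exact bias formula for simulations run on a time budget (see Glynn & Heidelberger, 1990). We apply the same principle to second moments. The dependence that remains has a favourable sign: lengthening $D_1$ can only decrease $N$, and it also decreases the sum of the squared Laguerre functions at $D_1$.

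For the oracle inequality, the logarithm in the penalty of [CD] is large enough to control the coefficients one at a time, as is customary in thresholding (Donoho et al., 1996). From [CD] we keep the use of the Cauchy–Schwarz inequality to pass from a fixed sample size to $N$. The final comparison of dimensions is a standard argument for penalized projection estimators (see Massart, 2007).

### 1.3. Main results and organization

Theorems 1 and 2 below imply Theorems 1 and 2 of [CD], for the same estimators and the same penalty. The exponential remainder disappears from the first. The second no longer needs $T\ge\exp(10\|\tau\|_\infty)$ or a lower bound on the dimensions. No lemma of [CD] is used.

Section 2 presents the basis and two lemmas. Section 3 states the theorems, deduces those of [CD], and gives rates under moment conditions. Section 4 comments on the scope of the method, and Section 5 contains the proofs.

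## 2. Statistical context

### 2.1. The Laguerre basis

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R_+)$, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\mathbb E[Z;A]$ for the expectation of $Z$ restricted to the event $A$.

With $L_k$ the Laguerre polynomial of degree $k$, set $\varphi_k(x)=\sqrt2\,L_k(2x)e^{-x}$ for $x\ge0$. These functions form an orthonormal basis of $L^2(\mathbb R_+)$ and satisfy $|\varphi_k|\le\sqrt2$. The classical identities $L_k'=-\sum_{j<k}L_j$ and $xL_k''+(1-x)L_k'+kL_k=0$ become
$$\varphi_k'=-\varphi_k-2\sum_{j<k}\varphi_j,\qquad -(x\varphi_k')'+x\varphi_k=(2k+1)\varphi_k. \tag{2}$$
For these facts see Szegő (1975, Chapter V and Section 7.21). We put
$$a_k=\mathbb E[\varphi_k(D_1)],\qquad \tau_m=\sum_{k<m}a_k\varphi_k,\qquad K_m=\sum_{k<m}\varphi_k^2 .$$
The Sobolev–Laguerre ball $W^s(M)$ is defined by $\sum_k k^sa_k^2\le M$. On this ball, $\|\tau-\tau_m\|^2\le Mm^{-s}$.

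### 2.2. Useful bounds

**Lemma 1.** *For $m\ge1$, the function $K_m$ is nonincreasing, and $K_m(x)\le\min\{2m,\sqrt{8m/x}\}$ for all $x>0$.*

From now on, $c^\star$ denotes any constant such that
$$\mathbb E[K_m(D_1)]\le c^\star\sqrt m\qquad\text{for all } m. \tag{3}$$
Under (H), Lemma 1 shows that $c^\star=\sqrt8\,\mathbb E[D_1^{-1/2}]$ is admissible. The constant called $c^\star$ in [CD] is also defined by (3), so our results apply to it as well.

**Lemma 2.** *Let $h:\mathbb R_+\to\mathbb R^m$ be bounded and measurable, and let $X_i=h(D_i)-\mathbb E[h(D_1)]$. Then*
$$\mathbb E\Big[\Big|\frac1N\sum_{i=1}^NX_i\Big|^2;\,N\ge1\Big]=\mathbb E\Big[\frac{\langle X_1,X_1-X_2\rangle}{N};\,N\ge1\Big].$$

We also need Bernstein's inequality in the following form (Massart, 2007, Proposition 2.9). If $\xi_1,\dots,\xi_n$ are i.i.d. real variables with $|\xi_1|\le b$ and $v=\mathbb E[\xi_1^2]$, then for all $x>0$,
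$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E[\xi_1]\Big|>\sqrt{\frac{2vx}{n}}+\frac{bx}{3n}\Big)\le2e^{-x}. \tag{4}$$

## 3. Continuous time observation

### 3.1. The projection estimator and its risk

The estimator of [CD] is
$$\hat\tau_m=\sum_{k<m}\hat a_k\varphi_k,\qquad \hat a_k=\frac1N\sum_{i=1}^N\varphi_k(D_i),$$
with $\hat a_k=0$ when $N=0$.

**Theorem 1.** *Assume (H). For every $T>0$ and every integer $m\ge1$,*
$$\mathbb E\|\hat\tau_m-\tau\|^2\le\|\tau-\tau_m\|^2+2c^\star\sqrt m\;\mathbb E[N^{-1};N\ge1]+12\,m\,\mathbb P(N=1)+\|\tau\|^2\,\mathbb P(N=0).$$

Theorem 1 of [CD] assumes that $\tau$ is bounded, $\mu<\infty$ and $m\le\mathfrak cT$ for a constant $\mathfrak c$. It bounds the same risk by
$$\|\tau-\tau_m\|^2+4c^\star\sqrt m\,\mathbb E[N^{-1};N\ge1]+C_1\|\tau\|_\infty e^{-\kappa'c^\star\sqrt m/(2\|\tau\|_\infty)}+C_2\sqrt{\mathbb E[T^6N^{-10};N\ge1]}+\frac{\mu\|\tau\|^2}{T}.$$
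This follows from our bound, with $C_1=0$ and $C_2=12\mathfrak c^3$. Indeed, (1) holds, $m\le m^3\le\mathfrak c^3T^3$, and $\mathbb P(N=1)\le\mathbb E[N^{-10};N\ge1]^{1/2}$. The constant $C_2$ depends on $\mathfrak c$ in [CD] too; see their (27).

### 3.2. The adaptive estimator

Let $\mathcal M$ be a nonempty subset of $\{0,\dots,\lfloor T\rfloor\}$, with the convention $\hat\tau_0=\tau_0=0$. Following [CD], select
$$\hat m\in\arg\min_{m\in\mathcal M}\big\{-\|\hat\tau_m\|^2+\widehat{\rm pen}(m)\big\},\qquad \widehat{\rm pen}(m)=\kappa\big(1+2\log(1+N)\big)\frac{\sqrt m}{N}\mathbf 1_{N\ge1}.$$

**Theorem 2.** *Assume (H), and let $T\ge1$ and $\kappa\ge\kappa_0:=96(c^\star+8)$. Then*
$$\mathbb E\|\hat\tau_{\hat m}-\tau\|^2\le\min_{m\in\mathcal M}\Big\{2\|\tau-\tau_m\|^2+\frac52\,\mathbb E[\widehat{\rm pen}(m)]\Big\}+14\sqrt{\mathbb E[T^8N^{-10};N\ge1]}+\|\tau\|^2\,\mathbb P(N=0).$$

Theorem 2 of [CD] concerns $\mathcal M_T=\{\lfloor\log^2T\rfloor,\dots,\lfloor T\rfloor\}$, for bounded $\tau$ with $\mu<\infty$ and $T\ge\exp(10\|\tau\|_\infty)$. It asserts that, for $\kappa$ above some threshold, the risk is at most
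$$4\min_{m\in\mathcal M_T}\big\{\|\tau-\tau_m\|^2+\mathbb E[\widehat{\rm pen}(m)]\big\}+c_1(\|\tau\|_\infty\vee1)\sqrt{\mathbb E[T^8N^{-10};N\ge1]}+\frac{8\mu\|\tau\|^2}{T}.$$
By (1), our theorem gives this with $c_1=14$. Our threshold depends on $\tau$ through $c^\star$. So does the one obtained in [CD], whose proof takes as penalty four times their expression (30), a multiple of $c^\star$.

The rates in [CD] are derived under a Bernstein condition on all the moments of $D_1$. Finitely many moments suffice.

**Corollary 1.** *Assume (H) and $\tau\in W^s(M)$, and let $T\to\infty$.*

*(i) If $s>0$, $\mathbb E[D_1^2]<\infty$ and $m=\lceil T^{2/(2s+1)}\rceil$, then $\mathbb E\|\hat\tau_m-\tau\|^2=O(T^{-2s/(2s+1)})$.*

*(ii) If $s\ge1/2$, $\mathbb E[D_1^p]<\infty$ for some $p>10$, $\mathcal M=\mathcal M_T$ and $\kappa\ge\kappa_0$ is fixed, then $\mathbb E\|\hat\tau_{\hat m}-\tau\|^2=O\big((T/\log T)^{-2s/(2s+1)}\big)$.*

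## 4. Concluding remarks

The two proofs are independent of each other once (3) is known. That of Theorem 1 uses the renewal structure and no concentration inequality. That of Theorem 2 uses no property of $N$, so it remains valid for any finite random sample size, however it depends on the durations. It does rely on the logarithm in the penalty, and we make no claim about a penalty without that factor.

Section 4 of [CD] treats observation on a grid. Its results require additional statements about the law of the rounded durations and are not addressed here.

## 5. Proofs

### 5.1. Proof of Lemma 1

By the first identity in (2),
$$K_m'=-2\sum_{k<m}\varphi_k^2-4\sum_{j<k<m}\varphi_j\varphi_k=-2\Big(\sum_{k<m}\varphi_k\Big)^2\le0 .$$
The bound $K_m\le2m$ follows from $|\varphi_k|\le\sqrt2$.

The last bound comes from the usual proof of Agmon's inequality on a half-line. Fix $x>0$ and let $f=\sum_{k<m}\varphi_k(x)\varphi_k$, so that $f(x)=\|f\|^2=K_m(x)>0$. Integration by parts and the second identity in (2) give
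$$\int_0^\infty y\,\big(f'(y)^2+f(y)^2\big)\,dy=\sum_{k<m}(2k+1)\varphi_k(x)^2\le2mK_m(x).$$
The boundary terms vanish because of the factor $y$ and the exponential decay of $f$. By the Cauchy–Schwarz inequality,
$$K_m(x)^2=-2\int_x^\infty ff'\le2\|f\|\Big(\frac1x\int_x^\infty y\,f'(y)^2\,dy\Big)^{1/2}\le2K_m(x)\sqrt{2m/x}.$$
Divide by $K_m(x)$. ∎

### 5.2. Proof of Lemma 2

The event $\{N=n\}=\{T_n\le T<T_n+D_{n+1}\}$ is invariant under permutations of $D_1,\dots,D_n$. Expanding the square therefore gives, for every $n\ge1$,
$$\mathbb E\Big[\Big|\frac1n\sum_{i=1}^nX_i\Big|^2;N=n\Big]=\mathbb E\Big[\frac{|X_1|^2}{n}+\Big(1-\frac1n\Big)\langle X_1,X_2\rangle;\,N=n\Big].$$
Summing over $n$ yields the stated identity with the additional term $\mathbb E[\langle X_1,X_2\rangle;N\ge1]$. This term is zero, because $\{N\ge1\}=\{D_1\le T\}$ and $X_2$ is centered and independent of $D_1$. ∎

### 5.3. Proof of Theorem 1

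We have $\|\hat\tau_m-\tau\|^2=\|\tau-\tau_m\|^2+\|\hat\tau_m-\tau_m\|^2$, and the last term is at most $\|\tau\|^2$ on $\{N=0\}$. On $\{N\ge1\}$ we apply Lemma 2 with $h=(\varphi_0,\dots,\varphi_{m-1})$, for which $|h|^2=K_m\le2m$.

On $\{N=1\}$, use $\langle X_1,X_1-X_2\rangle\le8m$. On $\{N\ge2\}$, exchanging $D_1$ and $D_2$ leaves $N$ unchanged. There we may replace $\langle X_1,X_1-X_2\rangle$, under the expectation, by
$$\tfrac12|X_1-X_2|^2=\tfrac12|h(D_1)-h(D_2)|^2\le K_m(D_1)+K_m(D_2),$$
and then the right-hand side by $2K_m(D_1)$. With $g=K_m\mathbf 1_{[0,T]}$, we obtain
$$\mathbb E\big[\|\hat\tau_m-\tau_m\|^2;N\ge1\big]\le8m\,\mathbb P(N=1)+2\,\mathbb E\Big[\frac{g(D_1)}{N\vee1}\Big]. \tag{5}$$

The function $g$ is nonincreasing by Lemma 1. The function $u(x)=\mathbb E[1/(N\vee1)\mid D_1=x]$ is nondecreasing, since increasing $D_1$ cannot increase $N$. Hence $(g(D_1)-g(D_2))(u(D_1)-u(D_2))\le0$, and taking expectations gives Chebyshev's association inequality:
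$$\mathbb E\Big[\frac{g(D_1)}{N\vee1}\Big]\le\mathbb E[g(D_1)]\,\Big(\mathbb E[N^{-1};N\ge1]+\mathbb P(N=0)\Big). \tag{6}$$
Finally, $\mathbb E[g(D_1)]\le c^\star\sqrt m$ by (3), and
$$\mathbb E[g(D_1)]\,\mathbb P(N=0)\le2m\,\mathbb P(D_1\le T)\,\mathbb P(D_2>T)\le2m\,\mathbb P(N=1).$$
Inserting these two bounds in (6), and then in (5), proves the theorem. ∎

### 5.4. Proof of Theorem 2

For $n\ge1$, put
$$e_{k,n}=\frac1n\sum_{i=1}^n\varphi_k(D_i)-a_k,\qquad Z_{j,n}=\sum_{k<j}e_{k,n}^2 .$$
Let $B_n$ be the event that $4Z_{j,n}>2\kappa\log(1+n)\sqrt j/n$ for some integer $j\le T$, and let $B=\bigcup_{n\ge1}(B_n\cap\{N=n\})$.

*Step 1: the probability of $B$.* Suppose that $n>T^{6/11}$, and set $x=12\log(1+n)$. By (4), outside an event of probability at most $2T(1+n)^{-12}$,
$$e_{k,n}^2\le\frac{4x}{n}\,\mathbb E[\varphi_k(D_1)^2]+\frac{4x^2}{9n^2}\qquad\text{for all }k<\lfloor T\rfloor .$$
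For $j\le T$ we have $\sqrt j\le n^{11/12}$. Since $\log(1+n)\le6n^{1/12}$, it follows that $x\sqrt j/n\le72$. Summing over $k<j$ and using (3),
$$Z_{j,n}\le\Big(4c^\star+\frac49\cdot72\Big)\frac{x\sqrt j}{n}=\frac{\kappa_0}{2}\log(1+n)\frac{\sqrt j}{n}.$$
Thus $\mathbb P(B_n)\le2T(1+n)^{-12}$. For $n\le T^{6/11}$ we use $\mathbb P(B_n)\le1$. Altogether,
$$\mathbb E[N^{10};B]\le\sum_{n\ge1}n^{10}\,\mathbb P(B_n)\le T^6+2T\sum_{n\ge1}(1+n)^{-2}\le3T^6 .$$
The Cauchy–Schwarz inequality now gives
$$\mathbb P(B)=\mathbb E[N^{-5}N^5;B]\le\sqrt{3\,\mathbb E[T^6N^{-10};N\ge1]}. \tag{7}$$

*Step 2: comparison of dimensions.* Fix $m\in\mathcal M$ and work on $\{N\ge1\}\setminus B$. Write $Z_j=Z_{j,N}$ and $b_j=\|\tau-\tau_j\|^2=\sum_{k\ge j}a_k^2$. For all $j\le T$ we have $\|\hat\tau_j-\tau\|^2=b_j+Z_j$ and $4Z_j\le\widehat{\rm pen}(j)$.

If $\hat m\ge m$, the definition of $\hat m$ gives
$$4Z_{\hat m}\le\widehat{\rm pen}(\hat m)\le\widehat{\rm pen}(m)+\sum_{m\le k<\hat m}\hat a_k^2\le\widehat{\rm pen}(m)+2b_m+2Z_{\hat m}.$$
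Therefore $b_{\hat m}+Z_{\hat m}\le2b_m+\frac12\widehat{\rm pen}(m)$.

If $\hat m<m$, the same definition gives $\sum_{\hat m\le k<m}\hat a_k^2\le\widehat{\rm pen}(m)$. Since $a_k^2\le2\hat a_k^2+2e_{k,N}^2$,
$$b_{\hat m}+Z_{\hat m}\le b_m+2\,\widehat{\rm pen}(m)+2Z_m\le b_m+\tfrac52\,\widehat{\rm pen}(m).$$

In both cases, $\|\hat\tau_{\hat m}-\tau\|^2\le2b_m+\frac52\widehat{\rm pen}(m)$.

*Step 3: conclusion.* On $B$, each of the first $\lfloor T\rfloor$ coefficients of $\hat\tau_{\hat m}-\tau$ has modulus at most $2\sqrt2$, and the others equal $-a_k$. The loss is then at most $8T+b_m$. On $\{N=0\}$ it equals $\|\tau\|^2$. Hence
$$\mathbb E\|\hat\tau_{\hat m}-\tau\|^2\le2b_m+\tfrac52\,\mathbb E[\widehat{\rm pen}(m)]+8T\,\mathbb P(B)+\|\tau\|^2\,\mathbb P(N=0).$$
Apply (7), note that $8\sqrt3<14$, and minimize over $m$. ∎

### 5.5. Proof of Corollary 1

Suppose that $\mathbb E[D_1^p]<\infty$ with $p\ge1$. For $y\ge1$, the inequalities of Markov and Minkowski give
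$$\mathbb P(N\le y)=\mathbb P(T_{\lfloor y\rfloor+1}>T)\le(2y/T)^p\,\mathbb E[D_1^p].$$
For $0<\alpha<p$, splitting the following integral at $y=T$ shows that
$$\mathbb E[N^{-\alpha};N\ge1]=\int_1^\infty\alpha y^{-\alpha-1}\,\mathbb P(1\le N\le y)\,dy=O(T^{-\alpha}).$$

For (i), take $p=2$ and $\alpha=1$. Theorem 1 bounds the risk by $O(m^{-s}+\sqrt m/T+m/T^2)$, which has the announced order.

For (ii), taking $\alpha=10$ and using (1) shows that both remainders in Theorem 2 are $O(1/T)$. As $\log(1+y)/y$ is decreasing, we have $\log(1+N)/N\le(N^{-1}+T^{-1})\log(1+T)$ on $\{N\ge1\}$. Hence $\mathbb E[\widehat{\rm pen}(m)]=O(\sqrt m\,\log T/T)$. It remains to choose $m=\lfloor(T/\log T)^{2/(2s+1)}\rfloor$, which lies in $\mathcal M_T$ for large $T$. ∎
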